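# A one-step analysis of plug-in rules for selective classification with out-of-distribution detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may need to withhold its prediction because an input is ambiguous, or because it is an outlier. *Selective classification with out-of-distribution detection* (*SCOD*) treats both cases with one objective. Narasimhan, Menon, Jitkrittum and Kumar identified the Bayes-optimal SCOD rule, and bounded the regret incurred by plugging estimates into it. In this paper, we derive both statements from one formula for the gain of predicting over abstaining. The regret bound then takes a single chain of inequalities, with no separate treatment of the classifier and the rejector. The argument is self-contained, avoids a faulty step in the original proof, and gives a smaller bound, in which neither term can be scaled down.

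## 1 Introduction

A classifier trained on one distribution (say, handwritten digits) can fail at test time in two ways. It may mislabel a difficult input from that distribution (a smudged digit), or it may label an input to which no label applies (a letter). *Selective classification* (*SC*) guards against the first failure [2, 7], and *out-of-distribution* (*OOD*) *detection* against the second. The SCOD problem [11] asks for one abstention rule that handles both.

The main result of Narasimhan et al. [9] on this problem has two parts. First, the optimal rule thresholds a linear combination of the inlier error probability and the outlier-to-inlier density ratio (their Lemma 3.1). Second, if these quantities are estimated, the excess risk is controlled by two $L_1$ estimation errors (their Lemma 4.1).

The first part has an elementary proof. The only proof of the second that we know of, the one in [9], is considerably longer. It splits the regret into a classifier term and a rejector term, introduces two auxiliary risks, and runs a separate comparison argument for each term. It is natural to ask whether the split is needed.

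In this paper, we show that it is not (Table 1). We make three contributions:

(i) We write the risk as a linear function of one decision vector, and read off all its minimisers (§3).

(ii) From the same formula, we prove a stronger regret bound in three displayed lines (§4.1).

(iii) We show that the stronger bound converts excess training loss directly into SCOD regret (§4.2).

**Table 1.** The two proofs of the regret bound, in the notation of §2.

| | Narasimhan et al. [9] | This paper |
|---|---|---|
| Comparison arguments | One for $\hat h$, one for $\hat r$ | One |
| Auxiliary risks | Two | None |
| Class-probability term | $2\,\mathbb E_{*}\lVert\eta-\hat\eta\rVert_1$ | $a\,\mathbb E_{\rm in}\lVert\eta-\hat\eta\rVert_1$ |
| Density-ratio term | $4L\,\mathbb E_*\lvert\gamma-\hat\gamma\rvert$ (the proof aims at $4$ in place of $4L$) | $2\,\mathbb E_*\lvert\gamma-\hat\gamma\rvert$ |

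## 2 Background and notation

Let $\mathbb P_{\rm in}$ be an inlier distribution on $\mathcal X\times[L]$, and $\mathbb P_{\rm out}$ an outlier distribution on $\mathcal X$. Here $\mathcal X$ is any measurable space, and all functions are measurable. On $\mathcal X$, put $\mu\doteq\mathbb P_{\rm in}+\mathbb P_{\rm out}$ and $\mathbb P^*\doteq\mu/2$. We write $\mathbb E_{\rm in},\mathbb E_{\rm out},\mathbb E_*$ for expectations under $\mathbb P_{\rm in},\mathbb P_{\rm out},\mathbb P^*$. Define
$$
\eta_y(x)\doteq\mathbb P_{\rm in}(y\mid x),\qquad
\gamma\doteq\frac{d\mathbb P_{\rm in}}{d\mu}\in[0,1],\qquad
s\doteq\frac{\gamma}{1-\gamma}\in[0,\infty].
$$
Thus $s(x)$ is the density ratio $\mathbb P_{\rm in}(x)/\mathbb P_{\rm out}(x)$. We usually omit the argument $x$.

**The SCOD risk.** A classifier $h\colon\mathcal X\to[L]$ and a rejector $r\colon\mathcal X\to\{0,1\}$, where $r=1$ means abstention, have risk
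$$
L_{\rm scod}(h,r)\doteq a\,\mathbb P_{\rm in}(y\ne h(x),\,r(x)=0)+c_{\rm in}\,\mathbb P_{\rm in}(r(x)=1)+c_{\rm out}\,\mathbb P_{\rm out}(r(x)=0).\tag{1}
$$
The costs $c_{\rm in}$, $c_{\rm out}$ and $a\doteq1-c_{\rm in}-c_{\rm out}$ are nonnegative, as in the analysis of [9]. That paper motivates (1) as the Lagrangian of a problem with an abstention budget, which we treat in Appendix C.

**Plug-in rules.** Take estimates $\hat\eta\colon\mathcal X\to[0,1]^L$ and $\hat s\colon\mathcal X\to[0,\infty]$. Put $\hat\gamma\doteq\hat s/(1+\hat s)$, with $\hat\gamma=1$ and $1/\hat s=0$ when $\hat s=\infty$. The plug-in rule of [9, Eq. (8)], after rearranging, is
$$
\hat h\in\operatorname*{argmax}_{y}\hat\eta_y,\qquad
\hat r=1\iff \hat s=0\ \text{ or }\ a\Big(1-\max_y\hat\eta_y\Big)+\frac{c_{\rm out}}{\hat s}>c_{\rm in}.\tag{2}
$$
Lemma 4.1 of [9] states that its regret is at most
$$
2\,\mathbb E_*\big[\,\lVert\eta-\hat\eta\rVert_1+2L\,\lvert\gamma-\hat\gamma\rvert\,\big].\tag{3}
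$$

**Related analyses.** The optimal SCOD rule combines the rules of Chow [2] and of Neyman and Pearson [10]. Franc et al. also derive it, for a cost-based model [5, Theorem 1] and for constrained models [5, 6]. Charusaie and Samadi [1] encode a classifier and a rejector jointly as one vector, so that deferral objectives, including OOD constraints, become linear. We use this encoding. A related view of the SCOD rule, as a maximum over $L+1$ scores, is used to design a loss in [9, Appendix B].

Our comparison of true and estimated gains is the classical device for analysing plug-in classifiers. See [4, Theorem 2.2] for two classes, [8] for several, and [7] for two classes with rejection. What we add is the observation that one application of it handles the whole SCOD rule.

## 3 Bayes-optimal SCOD as linear maximisation

We first describe the rule that (2) is meant to approximate. Let $(h^*,r^*)$ be (2) with the true quantities inserted:
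$$
h^*\in\operatorname*{argmax}_{y}\eta_y,\qquad
r^*=1\iff s=0\ \text{ or }\ a\Big(1-\max_y\eta_y\Big)+\frac{c_{\rm out}}{s}>c_{\rm in}.\tag{4}
$$
Call $x$ a *tie* if $s>0$ and the two sides of the last inequality are equal, or if $s=c_{\rm out}=0$. All proofs for §3 and §4 are in Appendix A.

**Lemma 3.1.** *The pair $(h^*,r^*)$ minimises (1). Conversely, every minimiser $(h,r)$ satisfies the following for $\mu$-almost every $x$:*

*(a) $r(x)=r^*(x)$, unless $x$ is a tie;*

*(b) $h(x)\in\operatorname{argmax}_y\eta_y(x)$, whenever $r(x)=0$ and $a\gamma(x)>0$.*

This is Lemma 3.1 of [9], with its implicit exceptions written out. The risk does not depend on decisions made on a null set, on whether one abstains at a tie, or on the label chosen where $a\gamma=0$. (The statement in [9] points to its Eq. (2), but the surrounding text and the proof concern its Eq. (4), which is our (1).)

The proof measures each prediction against abstention. Predicting $y$ gains
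$$
g_y\doteq\gamma\,u_y-c_{\rm out},\qquad\text{where}\quad u_y\doteq1-2a+a\eta_y.\tag{5}
$$
Rule (4) takes the label with the largest gain, and abstains if that gain is negative. The advantage of (5) is that the unknowns $\gamma$ and $\eta$ enter through a single product.

## 4 Regret of plug-in estimators

We now use this product form to measure the effect of estimation error.

### 4.1 Black-box estimates: one comparison suffices

The following bound makes no assumption about how the estimates were obtained.

**Lemma 4.1.** *For any estimates $\hat\eta,\hat s$, the plug-in rule (2) satisfies, for every pair $(h,r)$,*
$$
L_{\rm scod}(\hat h,\hat r)-L_{\rm scod}(h,r)\ \le\ a\,\mathbb E_{\rm in}\lVert\eta-\hat\eta\rVert_1+2\,\mathbb E_*\lvert\gamma-\hat\gamma\rvert.\tag{6}
$$

Since $a\le1$ and $\mathbb P_{\rm in}\le2\mathbb P^*$, this implies (3), even with the factor $2L$ replaced by $1$. The pair $(h,r)$ is arbitrary, so it may be a minimiser of (1) or of the budgeted problem.

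**Special case: SC.** If $c_{\rm out}=0$, outliers do not affect the risk, so we may take $\mathbb P_{\rm out}=\mathbb P_{\rm in}$ and $\hat s\equiv1$. The plug-in version of Chow's rule then has regret at most $(1-c_{\rm in})\,\mathbb E_{\rm in}\lVert\eta-\hat\eta\rVert_1$.

**Special case: OOD detection.** If $c_{\rm in}=c_{\rm out}=\frac12$, then (1) is the error of a balanced binary classification problem. Here (6) is the classical bound $2\,\mathbb E_*\lvert\gamma-\hat\gamma\rvert$ of [4, Theorem 2.2].

**Example 4.2** (*Both terms are attained*). Let $L=2$. Suppose every inlier equals $x_0$ and has label $2$, and every outlier equals $x_1\ne x_0$. The optimal risk is then $0$.

- Take $a=c_{\rm in}=c_{\rm out}=\frac13$, $\hat s=s$, $\hat\eta\equiv(\frac12,\frac12)$ and $\hat h\equiv1$. The rule rejects $x_1$, and accepts and mislabels $x_0$. Its regret is $\frac13$, and the right side of (6) is $\frac13+0$.
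- Take $c_{\rm in}=c_{\rm out}=\frac12$, $\hat\eta=\eta$, $\hat s(x_0)=\infty$ and $\hat s(x_1)=1$. The rule accepts both points. Its regret is $\frac12$, and the right side of (6) is $0+\frac12$.

So neither term in (6) can be multiplied by an absolute constant below $1$.

### 4.2 Implication: a guarantee for loss-based estimates

When outliers are available for training, [9] fits probability vectors $\hat\eta$ and probabilities $\hat\gamma$ with the decoupled cross-entropy
$$
\Phi(\hat\eta,\hat\gamma)\doteq-\mathbb E_{\rm in}\log\hat\eta_y(x)-\mathbb E_{\rm in}\log\hat\gamma(x)-\mathbb E_{\rm out}\log(1-\hat\gamma(x)).
$$
Their Lemma 4.2 uses Pinsker's inequality to control the error of $\hat\eta$ under $\mathbb P_{\rm in}$. This does not control (3), which also charges for the error of $\hat\eta$ on outliers. Bound (6) has no such charge, so the same use of Pinsker's inequality now gives the following.

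**Lemma 4.3.** *If $\hat\eta$ takes values in the probability simplex, then*
$$
L_{\rm scod}(\hat h,\hat r)-L_{\rm scod}(h^*,r^*)\le\sqrt{(1+2a^2)\,\big(\Phi(\hat\eta,\hat\gamma)-\Phi(\eta,\gamma)\big)}.
$$

## 5 Discussion and future work

We have obtained the optimal SCOD rule and its plug-in guarantee from the one formula (5). For the optimal rule, the underlying idea remains pointwise minimisation, as in [9]. The saving is in the regret bound, where the classifier and the rejector no longer need separate analyses. Appendix B shows where the separate analysis in [9] goes wrong.

Lemma 4.3 concerns the loss under $\mathbb P_{\rm out}$ itself. A natural next step is a similar bound for training on an unlabelled mixture of inliers and outliers with an estimated mixing weight.

# Appendix

## A Proofs

Encode a pair $(h,r)$ by the vector $q\doteq(1-r)\,e_h$. It takes values in $Q\doteq\{0,e_1,\dots,e_L\}$, where the $e_y$ are the standard basis vectors of $\mathbb R^L$.

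**Proof of Lemma 3.1.** Per unit of $\mu$, abstaining costs $c_{\rm in}\gamma$, and predicting $y$ costs $a\gamma(1-\eta_y)+c_{\rm out}(1-\gamma)$. The first cost minus the second is the gain $g_y$ of (5). Hence
$$
L_{\rm scod}(h,r)=c_{\rm in}-\int\langle q,g\rangle\,d\mu,
\qquad
g_y=\begin{cases}\gamma\,\big[c_{\rm in}-a(1-\eta_y)-c_{\rm out}/s\big]&\text{if }s>0,\\[2pt]-c_{\rm out}&\text{if }s=0.\end{cases}\tag{7}
$$
By the second formula, rule (4) maximises $\langle\cdot,g\rangle$ over $Q$ at every $x$. By the first, it minimises the risk, and any other minimiser must maximise $\langle\cdot,g\rangle$ almost everywhere. This gives (a), since the ties are exactly the points where $\max_yg_y=0$. It gives (b), since $g_y$ is strictly increasing in $\eta_y$ when $a\gamma>0$. ∎

**Proof of Lemma 4.1.** Define $\hat u,\hat g$ by (5) from $\hat\eta,\hat\gamma$. The second formula in (7) is an algebraic identity, so it also holds with hats. Thus the vector $\hat q$ of rule (2) maximises $\langle\cdot,\hat g\rangle$ over $Q$. At every $x$, therefore,
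$$
\begin{aligned}
\langle q-\hat q,\,g\rangle
&\le\langle q-\hat q,\ g-\hat g\rangle\\
&=a\gamma\,\langle q-\hat q,\ \eta-\hat\eta\rangle+(\gamma-\hat\gamma)\,\langle q-\hat q,\ \hat u\rangle\\
&\le a\gamma\,\lVert\eta-\hat\eta\rVert_1+\lvert\gamma-\hat\gamma\rvert.
\end{aligned}
$$
For the last line, note that the entries of $q-\hat q$ lie in $[-1,1]$. Also, $\langle q,\hat u\rangle$ and $\langle\hat q,\hat u\rangle$ both lie in $\{0\}\cup[1-2a,1-a]\subseteq[-a,1-a]$, an interval of length one. Integrating against $\mu$ and using (7), $\gamma\,d\mu=d\mathbb P_{\rm in}$ and $\mu=2\mathbb P^*$ gives (6). ∎

**Proof of Lemma 4.3.** Conditioning on $x$ gives $\Phi(\hat\eta,\hat\gamma)-\Phi(\eta,\gamma)=K_1+K_2$, where
$$
K_1\doteq\mathbb E_{\rm in}\,\mathrm{KL}(\eta\,\Vert\,\hat\eta),\qquad
K_2\doteq2\,\mathbb E_*\,\mathrm{KL}\big((\gamma,1-\gamma)\,\Vert\,(\hat\gamma,1-\hat\gamma)\big).
$$
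Pinsker's inequality [3, Lemma 11.6.1] states that $\lVert p-p'\rVert_1^2\le2\,\mathrm{KL}(p\,\Vert\,p')$ for probability vectors $p,p'$, with natural logarithms. Together with Jensen's inequality, it bounds the right side of (6) by $a\sqrt{2K_1}+\sqrt{K_2}$. By Cauchy–Schwarz, this is at most $\sqrt{(1+2a^2)(K_1+K_2)}$. ∎

## B Technical details: The rejector term in the earlier proof

The proof of Lemma 4.1 in [9] bounds the rejector term $L_{\rm scod}(h^*,\hat r)-L_{\rm scod}(h^*,r^*)$ by a multiple of $\lvert\gamma-\hat\gamma\rvert$ alone. It reaches this bound by controlling the error in a product with the *product* of the two errors, where a sum is needed.

The intermediate bound is false, because a poor $\hat\eta$ can spoil the rejector even when $\hat\gamma$ is exact. Let $\mathcal X$ be a single point, and take
$$
c_{\rm in}=\tfrac14,\qquad c_{\rm out}=0,\qquad\eta=(\tfrac12,\tfrac12),\qquad\hat\eta=(1,0),\qquad\hat s=s=1.
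$$
The plug-in rule accepts, at cost $\frac38$ for either label. The optimal rule abstains, at cost $\frac14$. So the rejector term is $\frac18$, although $\hat\gamma=\gamma$. The conclusion (3) is nonetheless true, by Lemma 4.1 above.

## C Technical details: The optimal rule under an abstention budget

Nothing above depends on this appendix, which makes precise the link between (1) and the budgeted problem of [9]. Fix $\pi,b\in(0,1)$ and $c_{\rm fn}\in[0,1]$, and let $\mathbb P_{\rm te}\doteq\pi\mathbb P_{\rm in}+(1-\pi)\mathbb P_{\rm out}$. The problem is to minimise
$$
R(h,r)\doteq(1-c_{\rm fn})\,\mathbb P_{\rm in}(y\ne h(x),\,r(x)=0)+c_{\rm fn}\,\mathbb P_{\rm out}(r(x)=0)\quad\text{subject to}\quad\mathbb E_{\rm te}[r]\le b.
$$
We allow randomised rejectors, with $r(x)\in[0,1]$ the probability of abstaining. Without randomisation, atoms make this a knapsack problem, whose solution need not be a threshold rule (cf. [1]). We have $R(h,r)=\mathbb E_{\rm te}[(1-r)\,\sigma_h]$, where
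$$
\sigma_y\doteq\frac{(1-c_{\rm fn})\,\gamma(1-\eta_y)+c_{\rm fn}(1-\gamma)}{\pi\gamma+(1-\pi)(1-\gamma)}.
$$
Put $\sigma\doteq\min_y\sigma_y=\sigma_{h^*}$, and choose a quantile $\lambda\ge0$ with $\mathbb P_{\rm te}(\sigma>\lambda)\le b\le\mathbb P_{\rm te}(\sigma\ge\lambda)$. Let $r_b$ equal $1$ where $\sigma>\lambda$ and $0$ where $\sigma<\lambda$. On the remaining set, choose it so that $\mathbb E_{\rm te}[r_b]=b$. If $\mathbb P_{\rm te}$ has no atoms, this choice can be deterministic.

**Lemma C.1.** *The pair $(h^*,r_b)$ solves the budgeted problem. Almost everywhere, every solution $(h,r)$ has $r=r_b$ on $\{\sigma\ne\lambda\}$ and $\sigma_h=\sigma$ on $\{r<1\}$.*

**Proof.** We follow Neyman and Pearson [10]. For any feasible $(h,r)$,
$$
R(h,r)-R(h^*,r_b)=\mathbb E_{\rm te}\big[(1-r)(\sigma_h-\sigma)\big]+\mathbb E_{\rm te}\big[(r_b-r)(\sigma-\lambda)\big]+\lambda\,\big(b-\mathbb E_{\rm te}[r]\big).
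$$
Both integrands and the last term are nonnegative, so $(h^*,r_b)$ is optimal. For any other solution, both integrands must vanish almost everywhere. ∎

Where $s>0$, the condition $\sigma>\lambda$ rearranges to the inequality in (4), with $(a,c_{\rm in},c_{\rm out})$ replaced by
$$
\big(1-c_{\rm fn},\ \ \lambda\pi,\ \ c_{\rm fn}-\lambda(1-\pi)\big).
$$
If the third weight is nonnegative, normalising the three weights to sum to one gives the costs in (1). If it is negative, the same inequality still describes the optimal rule where $s>0$, but points with $s=0$ are accepted.
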